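\documentclass[11pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\Sh}{\hat S}
\DeclareMathOperator*{\avg}{avg}

\title{Surveying Before Panning:\\ The Sample Complexity of Controlled Variable Selection\\ and the Value of Knowing $X$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

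\begin{abstract}
Model-X inference rests on two premises. Finding the variables on which a response depends should be easier than learning how it depends on them, and knowledge of the covariate distribution, often obtained from unlabeled data, should be able to replace a model for the response. We quantify both. Suppose the response depends in an arbitrary way on $k$ of $p$ discrete covariates, which jointly take $m$ values, and put $L=\log\binom pk$. For every known covariate distribution, the variables of importance at least $\delta$ can be selected with false discovery rate control from order $(L+\sqrt{Lm})/\delta$ labeled observations. This is minimax optimal, whereas estimation needs order $m/\delta$. The result holds even when each covariate is a function of the others, in which case knockoffs have no power. When the covariate distribution is unknown and $n$ out of $N$ observations are labeled, we determine the entire tradeoff between $n$ and $N$, up to a factor $\sqrt k$. For fixed $\delta$ and up to logarithms, selection is possible exactly when $n^2\gtrsim m$ and $n^2N^5\gtrsim m^6$. One procedure attains all these rates, and it controls the error in finite samples with no model for either the covariates or the response. For continuous covariates with any known distribution, we obtain the minimax rate over H\"older classes.

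\smallskip
\noindent\textbf{Keywords.} False discovery rate (FDR), Markov blanket, model-X inference, unlabeled data, permutation test, minimax sample complexity
\end{abstract}

\section{Introduction}

\subsection{Two premises}

A geneticist believes that a trait is governed by twenty markers among many thousands, but does not know which ones or how they interact. Twenty genotypes have $3^{20}\approx3.5\times10^9$ configurations, so she cannot hope to estimate the distribution of the trait in each. She may still hope to name the markers. She may also have the genotypes of many people whose trait was never measured.

\citet{CFJL} built the model-X framework on these two observations. They proposed to look for the Markov blanket, the smallest set of covariates given which the response $Y$ is independent of the rest. They showed that if the covariate distribution $F_X$ is known, then the false discovery rate (FDR) can be controlled whatever the conditional distribution $F_{Y|X}$ may be. Abundant unlabeled data was one of their main reasons for treating $F_X$ as known.

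Their theorems concern Type I error, and leave the two premises unquantified. \emph{For an arbitrary response, how much easier is selection than estimation? How many labels is knowledge of $F_X$ worth, and how much unlabeled data does it take to supply that knowledge?} This paper answers these questions for discrete covariates, and answers the first for continuous covariates as well.

\subsection{A first look at the results}

Let each of $p$ covariates take $d$ values, and let $Y$ have a blanket of size $k$. We observe $N$ covariate vectors, $n$ of them with a response. We want to find every variable whose omission raises the mean squared error of the best $k$-variable predictor by at least $\delta$. Write
\begin{equation}\label{eq:notation}
m=d^k,\qquad L=\log\binom pk,\qquad M=\min(m,N),\qquad \tau=\min(1,N\delta/m).
\end{equation}
Our main result (Theorems~\ref{thm:valid}, \ref{thm:power} and \ref{thm:lower}) is that the boundary for FDR-controlled selection is
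\begin{equation}\label{eq:boundary}
n\,\delta\,\tau^3\ \asymp\ L+\sqrt{LM}.
\end{equation}
Above it, one procedure finds all such variables with high probability, for every $F_X$ and $F_{Y|X}$. Below it, the worst-case power of any procedure is essentially no larger than its nominal FDR level. The two bounds agree up to constants when $F_X$ is known ($N=\infty$) or $N\gtrsim m/\delta$. Otherwise they agree up to a factor $\sqrt k\le\sqrt{\log_2m}$. There are three consequences.

\begin{itemize}
\item \emph{With $F_X$ known, selection costs about the square root of estimation.} It takes order $(L+\sqrt{Lm})/\delta$ labels. Estimating $\E(Y|X)$ to mean squared error $\delta$ takes order $m/\delta$ labels even if the blanket is given, by Assouad's lemma \citep{Tsy}. For twenty genotypes, $\sqrt m$ is about $59{,}000$.
\item \emph{Unlabeled data buy labels at a definite rate.} For fixed $\delta$, and ignoring logarithms, the number of labels needed is $\max(m^{1/2},m^3N^{-5/2})$. It falls from $m^{6/7}$ when $N=n$ to $m^{1/2}$ when $N=m$. Order $m/\delta$ unlabeled observations are as good as exact knowledge of $F_X$.
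\item \emph{No model is needed for validity.} Given the size bound $k$, our procedure controls the error in finite samples for every joint distribution and every $N$. Unlabeled data affect only its power. The covariates may also be singular: each may be a function of the others, as is typical in a finite population with many measurements per person.
\end{itemize}

These are statements about information. The procedure searches over subsets of size $k$, and we do not claim that it is practical for large $k$.

\subsection{Relationship with work on model-X inference}

\citet{BCS} and \citet{BWBS} bound the loss of error control caused by estimating $F_X$, and \citet{ZCL} bring external and unlabeled data into the conditional randomization test. \citet{HJ} retain exact control when $F_X$ belongs to a suitable parametric or graphical family. We ask instead what any procedure can achieve when $F_X$ is unrestricted. For continuous covariates with unknown distribution, conditional independence cannot be tested at all \citep{SP}. This is why our results with finite $N$ concern discrete covariates.

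The ingredients of our procedure are familiar. It fits on one half of the data and randomizes on the other, as does the holdout randomization test \citep{Tansey}. It permutes within strata, as do local permutation tests \citep{KNBW,CHB}. It intersects all the sets that are not rejected, as does invariant causal prediction \citep{PBM}. Our measure of importance is a sparse version of that of \citet{ZJ}. Nonunique blankets are discussed by \citet{Stat}.

\subsection{Relationship with work on distribution testing}

Two results are closest to ours. \citet{BHK} show that order $(L+\sqrt{L2^k})/\epsilon$ samples are necessary and sufficient to select the variables of a \emph{noiseless} Boolean function of $k$ bits to accuracy $\epsilon$. There, two observations that agree on a set of variables and disagree in their response refute that set, and knowing $F_X$ does not improve the rate. We show that with an arbitrary noisy response the same rate holds when $F_X$ is known, and can fail when it is not.

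\citet{CDKS} determine the sample complexity of one test of conditional independence between two bits given a variable with $m$ values, with no unlabeled data. Their exponents $6/7$ and $7/8$ reappear in \eqref{eq:boundary} at $N=n$. Our lower bound for unknown $F_X$ adapts their idea of matching three moments in light cells and hiding those cells among heavy ones. The new difficulties are that the match must survive unlabeled data and many competing variables, and that a wrong set of variables may be disjoint from the blanket. In that case their joint table has $m^2$ cells, too many for a generic test.

Tradeoffs between two sample sizes were found for two-sample testing by \citet{BV}. Square-root rates and their second-moment lower bounds are classical in goodness-of-fit testing \citep{IS,Pan}. \citet{CD} use such ideas for nonparametric variable selection under regularity conditions on the design.

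\subsection{Outline of the paper}
\begin{itemize}
\item Section~\ref{sec:problem} defines the nulls and the importance of a variable.
\item Section~\ref{sec:method} gives the procedure and proves its validity and power.
\item Section~\ref{sec:lower} proves the lower bounds.
\item Section~\ref{sec:cont} treats general covariates with a known distribution.
\item Section~\ref{sec:disc} lists what remains open.
\end{itemize}

\section{Problem statement}\label{sec:problem}

Let $X\in\{1,\dots,d\}^p$ and $Y\in[0,1]$, and assume throughout that $d\ge2$, $k\ge2$ and $p\ge3k$. A response of any other type can be mapped into $[0,1]$ by a fixed function, which preserves error control. We have $N\ge n$ independent copies of $(X,Y)$, and the response is observed for the first $n$.

Call $S\subset\{1,\dots,p\}$ a \emph{blanket} if $Y$ is independent of $X$ given $X_S$. A superset of a blanket is a blanket. Let $\cS$ be the family of the $e^L$ sets of size $k$, and let $\cP_k$ be the class of joint distributions with a blanket in $\cS$.

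\begin{definition}\label{def:null}
Variable $j$ is null if some blanket in $\cS$ omits it. The set of nulls is $\mathcal H_0$, and the FDR of a selection $\Sh$ is $\E\{|\Sh\cap\mathcal H_0|/\max(|\Sh|,1)\}$.
\end{definition}

If $F_X$ is strictly positive, blankets are closed under intersection. On $\cP_k$ the nonnull variables then form the unique smallest blanket, and Definition~\ref{def:null} agrees with that of \citet{CFJL}, in which $j$ is null if $Y$ is independent of $X_j$ given all other covariates. For singular $F_X$ the definitions differ. Let $X$ be uniform on the binary vectors with an even sum, and let $Y$ depend on each of $X_1,\dots,X_k$. Every covariate is a function of the others, so all are null in the earlier sense. But any $2k$ covariates are independent, so Definition~\ref{def:null} makes exactly the first $k$ nonnull.

Selecting $j$ thus asserts that no $k$ variables explain the response without $X_j$. The assertion is informative only if $k$ is at least the size of some blanket. When $F_X$ is known, Section~\ref{sec:cont} also covers the earlier definition, which needs no such bound.

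Write $f(X)=\E(Y|X)$ and define
\[
\Delta(S)=\E\Var\{f(X)\mid X_S\},\qquad \delta_j=\min_{S\in\cS:\,j\notin S}\Delta(S),\qquad \cD_\delta=\{j:\delta_j\ge\delta\}.
\]
Here $\Delta(S)$ is the predictive accuracy lost by using only $X_S$. Nulls have $\delta_j=0$, and for binary $Y$ the converse holds. For $0<\delta\le1$ with $\cD_\delta\neq\emptyset$, the \emph{power} of $\Sh$ is $\E|\Sh\cap\cD_\delta|/|\cD_\delta|$.

\section{Methodology}\label{sec:method}

\subsection{The procedure}

A set $S$ is refuted when a predictor built on another set $T$ still predicts the response among units that agree on $X_S$. The unlabeled units serve two purposes. They reveal the sizes of the cells of $X_T$, and they act as controls for labeled units with the same $X_S$. Put
\[
\rho=\frac n{2N},\qquad t=\min\bigl(1,\sqrt{L/M}\bigr),\qquad \alpha=\frac{q}{p\,e^{L}},
\]
where $q$ is the target FDR level.

\begin{description}
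\item[Step 1.] Draw $\ell_1,\dots,\ell_N$ i.i.d.\ Bernoulli$(\rho)$. If their sum exceeds $n$, stop and select nothing. Otherwise renumber the units, using only the $\ell_u$, so that those with $\ell_u=1$ are labeled. Set $Z_u=\ell_uY_u$. Call the first $\lfloor N/2\rfloor$ units training units and the rest test units.

\item[Step 2.] For each $T\in\cS$, write $A_u=X_{u,T}$ and let $K_a$ be the number of training units with $A_u=a$. On the cells $R=\{a:\rho K_a\ge t\}$ define
\[
\hat f(a)=\frac1{\rho K_a}\sum_{u\text{ training}:\,A_u=a}Z_u .
\]
Let $U$ be the set of test units with $A_u\in R$, and put $g_u=\hat f(A_u)$.

\item[Step 3.] For each $S\in\cS$, divide $U$ into strata by the value of $X_{u,S}$. Let $P_{S,T}$ be the upper-tail p-value of $\sum_{u\in U}Z_ug_u$ when the $g_u$ are permuted uniformly within strata.

\item[Step 4.] Reject $S$ if $\min_TP_{S,T}\le\alpha$. Select $j$ if every $S\in\cS$ that omits $j$ is rejected.
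\end{description}

The procedure does not use $\delta$. If $F_X$ is known, one can simulate unlabeled units until $N=nm$, which gives $\tau=1$ whenever $n\delta\ge1$. Only a sampler for $F_X$ is then needed, and none of its conditional distributions.

Stopping in Step 1 can only remove selections, and has probability at most $e^{-n/6}$ by Chernoff's bound. In the analysis we therefore pretend that the required responses are always available. The triples $(X_u,Y_u,\ell_u)$ are then i.i.d., with $\ell_u$ independent of $(X_u,Y_u)$. We write $\bX$ for all $N$ covariate vectors.

\subsection{FDR control}

\begin{theorem}\label{thm:valid}
For every joint distribution and all $N\ge n$, the procedure satisfies $\mathrm{FDR}\le\PP(\Sh\cap\mathcal H_0\ne\emptyset)\le q$.
\end{theorem}

\begin{proof}
Let $S$ be a blanket and fix $T$. Condition on $\bX$ and on the training units, which fixes $U$, the strata and the $g_u$. The $Z_u$, $u\in U$, are then independent, and identically distributed within each stratum. Hence $\PP(P_{S,T}\le\alpha)\le\alpha$, and $S$ is rejected with probability at most $q/p$. For each null $j$, fix a blanket in $\cS$ that omits it. Selecting $j$ requires rejecting that blanket, and a union bound finishes the proof.
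\end{proof}

\subsection{Power}

\begin{theorem}\label{thm:power}
For all $q,\epsilon\in(0,1)$ there is a constant $C=C(q,\epsilon)$ such that if
\begin{equation}\label{eq:suff}
n\delta\tau^3\ge C\bigl(L+\sqrt{LM}\bigr),
\end{equation}
then $\PP(\cD_\delta\subset\Sh)\ge1-\epsilon$ for every distribution in $\cP_k$.
\end{theorem}

Fix a blanket $T\in\cS$, so that $f$ is a function of $A=X_T$. Write $f_u=f(A_u)$, and let $\avg_{v\sim u}$ denote the average over the stratum of $u$, including $u$. The signal against $S$ is
\[
\cE_S=\sum_{u\in U}r_u^2,\qquad r_u=f_u-\avg_{v\sim u}f_v .
\]
Most cells may contain no label at all, so $\hat f$ can be a very poor estimate of $f$. We must nevertheless reject up to $e^L$ sets at once. The first lemma shows that the cost of the noise in $\hat f$ can be collected in one random variable that is common to all $S$. Markov's inequality is then enough to control it.

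\begin{lemma}\label{lem:labels}
Let $\theta=t/24$. There is a random variable $V\ge0$, not depending on $S$, with $\E V\le C_0L$ for a universal constant $C_0$, such that for every $S\in\cS$,
\[
\E\bigl(P_{S,T}\,e^{-V}\bigm|\bX\bigr)\le\exp(-\theta\rho\,\cE_S/4).
\]
\end{lemma}

\begin{proof}
Let $\phi(x)=e^x-1-x$, so that $\phi(x)\le x^2$ for $|x|\le1$. For independent variables $|W_i|\le1$ and $|x|\le1$, the inequality $\log y\le y-1$ gives
\begin{equation}\label{eq:mgf}
\log\E\exp\Bigl\{x\sum_i(W_i-\E W_i)\Bigr\}\le x^2\sum_i\E W_i^2 .
\end{equation}
Put $\xi(a)=\hat f(a)-f(a)$ for $a\in R$, and $\xi_u=\xi(A_u)$. Given $\bX$, the $\xi(a)$ are independent and centered with variances at most $1/(\rho K_a)$. By \eqref{eq:mgf},
\begin{equation}\label{eq:xi}
\E\bigl(e^{x\xi(a)}\bigm|\bX\bigr)\le\exp\{x^2/(\rho K_a)\}\qquad\text{for }|x|\le\rho K_a .
\end{equation}
Since $3\theta\le\min(1,\rho K_a)$ and $\phi(|y|)\le e^y+e^{-y}-2$, it follows that
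\begin{equation}\label{eq:phi}
\E\bigl\{\phi(3\theta|\xi(a)|)\bigm|\bX\bigr\}\le 2\bigl(e^{9\theta^2/(\rho K_a)}-1\bigr)\le\frac{36\theta^2}{\rho K_a}.
\end{equation}

\emph{Averaging over permutations.} The entries of a uniformly permuted list are negatively associated \citep{JP}. In particular, the expected product of nonnegative nondecreasing functions of distinct entries is at most the product of their expectations. As $Z_u\ge0$, Chernoff's bound gives
\[
P_{S,T}\le\prod_{u\in U}\ \avg_{v\sim u}\exp\{-\theta Z_u(g_u-g_v)\}.
\]

\emph{Averaging over test responses.} Let $\bar P$ be the conditional mean of $P_{S,T}$ given $\bX$ and the training units. Use $e^{-x}\le1-x+\phi(|x|)$, together with $\E(Z_u|\bX)=\rho f_u$ and $0\le Z_u\le\ell_u$. This yields
\[
\log\bar P\le-\theta\rho\sum_uf_u\avg_{v\sim u}(g_u-g_v)+\rho\sum_u\avg_{v\sim u}\phi(\theta|g_u-g_v|).
\]
The first sum equals $\sum_ur_ug_u=\cE_S+\sum_ur_u\xi_u$. By convexity,
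\begin{equation}\label{eq:convex}
\phi(\theta|g_u-g_v|)\le3\theta^2(f_u-f_v)^2+\tfrac13\phi(3\theta|\xi_u|)+\tfrac13\phi(3\theta|\xi_v|).
\end{equation}
Also $\sum_u\avg_{v\sim u}(f_u-f_v)^2=2\cE_S$ and $6\theta\le1/4$. Therefore
\[
\log\bar P\le-\tfrac34\theta\rho\,\cE_S-\theta\rho\sum_ur_u\xi_u+\rho\sum_u\phi(3\theta|\xi_u|).
\]
Let $K_a'$ be the number of test units in cell $a$, and call $a\in R$ \emph{crowded} if $4\theta K_a'>K_a$. In crowded cells use $-r_u\xi_u\le r_u^2/4+\xi_u^2$. With $b_a=\sum_{u\in U:A_u=a}r_u$, we obtain
\begin{gather*}
\log\bar P\le-\tfrac12\theta\rho\,\cE_S-\theta\rho\sum_{a\in R\text{ not crowded}}b_a\xi(a)+V,\\
V=\rho\sum_{a\in R}K_a'\Bigl\{\phi(3\theta|\xi(a)|)+\theta\,\xi(a)^2\,\one(a\text{ crowded})\Bigr\}.
\end{gather*}
The variable $V$ does not involve $S$.

\emph{Averaging over training responses.} If $a$ is not crowded, then $|\theta\rho b_a|\le\theta\rho K_a'\le\rho K_a$, so \eqref{eq:xi} applies with $x=-\theta\rho b_a$. By Cauchy--Schwarz, its exponent is
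\[
\frac{\theta^2\rho\,b_a^2}{K_a}\le\frac{\theta^2\rho K_a'}{K_a}\sum_{u\in U:A_u=a}r_u^2\le\frac{\theta\rho}4\sum_{u\in U:A_u=a}r_u^2 .
\]
Multiplying over cells proves the displayed bound of the lemma.

It remains to bound $\E V$. By \eqref{eq:phi} and $\one(a\text{ crowded})\le4\theta K_a'/K_a$,
\[
\E(V|\bX)\le\theta^2\sum_{a:K_a\ge1}\bigl\{36K_a'/K_a+4(K_a'/K_a)^2\bigr\}.
\]
Let $\lambda_a=N\PP(A=a)$. The binomial counts $K_a$ and $K_a'$ are independent and satisfy
\begin{equation}\label{eq:binom}
\E K_a'\le\lambda_a,\quad\E K_a'^2\le\lambda_a+\lambda_a^2,\quad\E\frac1{K_a+1}\le\frac2{\lambda_a},\quad\E\frac1{(K_a+1)(K_a+2)}\le\frac4{\lambda_a^2}.
\end{equation}
So the expected contribution of cell $a$ is at most a constant times $\theta^2\min(1,\lambda_a)$. Finally, $\sum_a\min(1,\lambda_a)\le M$ and $\theta^2M\le L$.
\end{proof}

The second lemma will bound $\cE_S$ from below. In a sparse table, signal comes from chains of four units linked by three coincidences, and each coincidence costs a factor $\tau$. No two units need to agree on $X_S$ and $X_T$ simultaneously. This is how the table with $m^2$ cells is avoided.

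\begin{lemma}\label{lem:chains}
Let $A$ and $B$ each take at most $m$ values. Let $f(A)\in[0,1]$ satisfy $\E\Var\{f(A)|B\}\ge\delta$, and let $R_0$ be a fixed set with $\PP(A\notin R_0)\le\delta/8$. Take four independent samples from the law of $(A,B)$, each of size $\lfloor N/4\rfloor\ge1$. A \emph{chain} is a quadruple $(u_1,u_2,u_3,u_4)$, with one unit from each sample, such that
\[
A_{u_1}=A_{u_2}\in R_0,\qquad B_{u_2}=B_{u_3},\qquad A_{u_3}=A_{u_4}\in R_0 .
\]
Its weight is $\{f(A_{u_2})-f(A_{u_3})\}^2/2$. Let $W$ be the largest total weight of a family of disjoint chains. Then, for a universal constant $c_1>0$,
\[
\PP(W<c_1N\delta\tau^3)\le\exp(-c_1N\delta\tau^3).
\]
\end{lemma}

The proof is in Appendix~\ref{app:chains}.

\begin{proof}[Proof of Theorem~\ref{thm:power}]
Call $S\in\cS$ \emph{deficient} if $\Delta(S)\ge\delta$. It suffices to reject every deficient set. We first show that, with high probability,
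\begin{equation}\label{eq:energy}
\cE_S\ge c_1N\delta\tau^3\qquad\text{for every deficient }S.
\end{equation}
Apply Lemma~\ref{lem:chains} with $B=X_S$, taking the second and third samples from the test units. Two units $u,v$ in one stratum satisfy $r_u^2+r_v^2\ge(f_u-f_v)^2/2$. Hence $\cE_S\ge W$, provided that the middle units of every chain lie in $U$. There are two cases.

If $t\le\rho$, then $R$ consists of all cells that contain a training unit. Take the first and fourth samples from the training units, and let $R_0$ contain every cell.

If $t>\rho$, then Markov's inequality and \eqref{eq:binom} give $\PP(K_a<t/\rho)\le4t/(\rho\lambda_a)$. The expected $F_X$-mass of the cells outside $R$ is thus at most $4mt/(\rho N)=8mt/n$. Moreover, $n\delta\ge Cmt$. For $M=m$ this follows from \eqref{eq:suff} and $mt\le\sqrt{Lm}$. For $M=N$ we have $\tau^3\le N/m$, so \eqref{eq:suff} gives $n\delta\ge Cm\sqrt{L/N}\ge Cmt$. The mass outside $R$ is therefore at most $\delta/8$, except on an event of probability $64/C$ that does not depend on $S$. Off this event, condition on the training units, take $R_0=R$, and use auxiliary independent draws as the first and fourth samples.

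Since $N\delta\tau^3\ge CL$, in both cases \eqref{eq:energy} fails with probability at most $64/C+e^{L-c_1CL}$.

Now $t(L+\sqrt{LM})\ge L$. So the bound in \eqref{eq:energy} implies $\theta\rho\,\cE_S/4\ge G$, where $G=c_1CL/192$. Apply Markov's inequality to Lemma~\ref{lem:labels} for each deficient $S$, and once more to $V$. Outside further events of total probability at most $e^{L-G/2}+\epsilon/2$,
\[
P_{S,T}\le\exp(2C_0L/\epsilon-G/2)\qquad\text{for every deficient }S.
\]
Note that $L\ge\log p>1$, $\alpha\ge qe^{-2L}$ and $n\ge C$. For large $C$, the last bound is below $\alpha$, and the failure probabilities, including that of stopping in Step 1, add up to at most $\epsilon$.
\end{proof}

\section{Lower bounds}\label{sec:lower}

\begin{theorem}\label{thm:lower}
For all $q,\epsilon\in(0,1)$ there is a constant $c=c(q,\epsilon)\in(0,1)$ with the following property. Let $\delta\le c$, and suppose that either
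\begin{itemize}
\item[(a)] $n\delta\le c(L+\sqrt{Lm})$, where $F_X$ may be known, or
\item[(b)] $F_X$ is unknown, $N\delta\le cm$, and $n\delta\tau^3\le c\sqrt{M\log p}$.
\end{itemize}
Then every procedure, randomized or not, that has $\mathrm{FDR}\le q$ on $\cP_k$ has power at most $q+\epsilon$ at some distribution in $\cP_k$ with a binary response and $\cD_\delta\ne\emptyset$.
\end{theorem}

To compare this with Theorem~\ref{thm:power}, suppose that neither (a) nor (b) holds. If $N\delta>cm$, the failure of (a) gives $n\delta\tau^3\ge c^4(L+\sqrt{LM})$. If $N\delta\le cm$, it gives $cL<n\delta\le N\delta\le cM$. Since $L\le k\log p$, the failure of (b) then gives $n\delta\tau^3\ge c(L+\sqrt{LM})/(2\sqrt k)$. This establishes \eqref{eq:boundary} with the accuracy claimed in the introduction.

Both parts use the same reduction. Fix $\eta>0$ with $(q+\eta)/(1-\eta)^2\le q+\epsilon$. We construct a null prior under which every variable is null, so that FDR control forces $\PP(\Sh\ne\emptyset)\le q$. We also construct an alternative prior on $\cP_k$ under which $\cD_\delta\ne\emptyset$ with probability at least $1-\eta$. If the $\chi^2$-divergence between the two mixtures is at most $\eta^2$, their total variation distance is at most $\eta$. Some alternative with $\cD_\delta\ne\emptyset$ then has $\PP(\Sh\ne\emptyset)\le(q+\eta)/(1-\eta)$, which bounds the power. We repeatedly use the convexity inequality
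\begin{equation}\label{eq:dagger}
(y^x-1)/y\le x\qquad(y\ge1,\ 0\le x\le1).
\end{equation}

\subsection{Known covariate distribution}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
The covariates will be independent. Under the null, $Y$ is a fair coin independent of $X$. Under the alternative, $f=1/2+ah(X)$ for a random function $h$ with $|h|\le1$ and a constant $a\le1/2$. Unlabeled data have the same law under both. If $h'$ is an independent copy of $h$, then
\begin{equation}\label{eq:second}
1+\chi^2=\E\bigl(1+4a^2\langle h,h'\rangle\bigr)^n\le\E\exp\bigl(4a^2n\langle h,h'\rangle\bigr),
\end{equation}
with the inner product of $L^2(F_X)$. Let $T$ be uniform on $\cS$, and let $m_0=m_0(\eta)$ be large.

First suppose that $m\le\max(L,m_0)$, so that $n\delta\le2c\sqrt{m_0}\,L$. Let each covariate equal $1$ with probability $1/2$. Take $a=\sqrt\delta$ and $h=\prod_{j\in T}\{2\cdot\one(X_j=1)-1\}$. Then $\cD_\delta=T$, and distinct sets $T$ give orthogonal functions. By \eqref{eq:second} and \eqref{eq:dagger}, $\chi^2\le e^{-L}(e^{4n\delta}-1)\le8c\sqrt{m_0}$ for small $c$, which is at most $\eta^2$ if $c$ is small enough.

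Now suppose that $m>\max(L,m_0)$. Let $F_X$ be uniform, let $a=2\sqrt\delta$, and let $h$ assign independent random signs to the $m$ values of $X_T$. For $j\in T$ we have $\delta_j\ge a^2I_j$, where $I_j$ is the $F_X$-mean of $\Var(h|X_{T\setminus j})$. The prior mean of $I_j$ is $1-1/d\ge1/2$. Changing one sign changes $I_j$ by at most $4/m$, so its prior variance is at most $4/m$ by the Efron--Stein inequality. Thus $\cD_\delta=T$ with probability at least $1-64k/m$, which exceeds $1-\eta$ for large $m_0$.

Let $J=|T\cap T'|$. Averaging $h$ and $h'$ over the coordinates that they do not share gives
\[
\langle h,h'\rangle=\frac1m\sum_{i=1}^{d^J}\Gamma_i\Gamma_i',
\]
where, given $T$ and $T'$, the $\Gamma_i,\Gamma_i'$ are independent standardized sums of $d^{k-J}$ signs. Each satisfies $\E e^{x\Gamma}\le e^{x^2/2}$, so for $|x|\le1/2$,
\[
\E e^{x\Gamma\Gamma'}\le\E e^{x^2\Gamma^2/2}\le(1-x^2)^{-1/2}\le e^{x^2}.
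\]
We use this with $x=16n\delta/m\le32c\sqrt{L/m}$. By \eqref{eq:second},
\[
1+\chi^2\le\E\exp\bigl(1024\,c^2L\,d^{J-k}\bigr).
\]
Appendix~\ref{app:overlap} shows that $\E\exp(Ld^{J-k}/10)\le C_1$ for a universal constant $C_1$. For small $c$, Jensen's inequality gives $1+\chi^2\le C_1^{10240c^2}\le1+\eta^2$.
\end{proof}

\subsection{Unknown covariate distribution}

The next construction shows that the four units in Lemma~\ref{lem:chains} cannot be avoided. A cell will carry no information unless it contains at least four units, at least two of them labeled.

Parametrize the law of two signs $(\sigma,y)$ by its density $1+r\sigma+vy+w\sigma y$ with respect to the uniform law. Let $I,I'$ be Bernoulli$(1/2)$ and let $e,e'$ be random signs, all independent. Define two priors by
\begin{equation}\label{eq:priors}
\pi_0:\ (r,v,w)=\Bigl(\frac{Ie}2,\frac{I'e'}2,\frac{II'ee'}4\Bigr),\qquad
\pi_1:\ (r,v,w)=\Bigl(\frac{Ie}2,\frac{Ie'}2,\frac{ee'}8\Bigr).
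\end{equation}
All these densities take values in $[1/8,3]$. Under $\pi_0$ the two signs are independent, and so are their means $r$ and $v$. Under $\pi_1$ their covariance $w-rv$ is always $\pm1/8$.

\begin{lemma}\label{lem:match}
Draw $(r,v,w)$ from a prior and then draw $i$ independent pairs. Observe every $\sigma$, and observe $y$ for a fixed subset of the pairs. Let $Q$ be the likelihood ratio of $\pi_1$ to $\pi_0$. Then $Q=1$ if $i\le3$ or if at most one $y$ is observed. In all cases, $\E_0(Q-1)^2\le4\cdot3^i$, and $Q$ has conditional mean one under $\pi_0$ given the observed $y$'s.
\end{lemma}

\begin{proof}
The likelihood depends on the prior only through the moments $\E\,r^{i_1}v^{i_2}w^{i_3}$ with $i_1+i_2+i_3\le i$ and with $i_2+i_3$ at most the number of observed $y$'s. Under either prior such a moment vanishes unless $i_1,i_2,i_3$ have the same parity. If $i_2+i_3\le1$, only moments of $r$ remain, and $r$ has the same law under both priors. If $i\le3$, only the means of $r^2$, $v^2$, $w^2$ and $rvw$ remain. They equal $1/8$, $1/8$, $1/64$ and $1/64$ under both priors.

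The prior $\pi_0$ gives mass $1/4$ to the uniform law. Hence $Q\le4\cdot3^i$, and $\E_0(Q-1)^2\le\E_1Q\le4\cdot3^i$. The last claim holds because $v$ has the same law under both priors.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
\emph{The covariates.} Let $H=(H_1,\dots,H_k)$, where $H_1,\dots,H_{k-1}$ take $d$ values and $H_k$ takes $\lfloor d/2\rfloor$ values. The covariates include two copies of each of $H_1,\dots,H_{k-1}$. The remaining $p'=p-2(k-1)\ge\sqrt p$ covariates are \emph{candidates}, of the form $X_j=(H_k,\sigma_j)$ with a sign $\sigma_j$.

Call the values of $H$ cells. We give each cell an intensity and let its probability be proportional to that intensity. One cell has intensity $DN$, where $D=D(\eta)\ge2$ is large. There are $m_1\in[m/6,m]$ other cells. Independently, each is \emph{heavy} with probability $\kappa$ and \emph{light} otherwise. Heavy cells have intensity $1$ and light cells have intensity $\lambda$, where
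\[
\kappa=\frac{\eta M}{2m},\qquad\lambda=\frac{2048\,DN\delta}{m_1}.
\]
For small $c$ we have $\lambda\le1$ and $m_1\lambda\le DN/2$. By Markov's inequality, with probability at least $1-\eta$ there are at most $\min(m_1/2,N)$ heavy cells. The total intensity is then at most $2DN$, and the light cells have total probability at least $512\delta$.

\emph{The two priors.} Write $Y=(1+y)/2$. Under the null, $y$ and all the $\sigma_j$ are independent given $H$. Their means are drawn independently in every cell from the law of $Ie/2$. One copy of each of $H_1,\dots,H_{k-1}$, together with any candidate, is a blanket. So every variable is null.

Under the alternative, choose a candidate $j$ uniformly. In the light cells, draw the law of $(\sigma_j,y)$ from $\pi_1$ in place of $\pi_0$, and change nothing else. The resulting distribution lies in $\cP_k$. If $j\notin S$, then $X_S$ is a function of $H$ and the other signs. In a light cell, the variance of $\E(y|H,\sigma_j)$ is at least $(w-rv)^2=1/64$. Thus $\delta_j$ is at least $1/256$ times the probability of the light cells, and $\delta_j\ge2\delta$ with prior probability at least $1-\eta$.

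\emph{Poisson sampling.} Let each cell receive a Poisson number of units with mean equal to its intensity. Put the units in random order and label each independently with probability $n/N$. For large $D$, with probability at least $1-\eta$ there are at least $N$ units and at least $n$ labels, whatever the intensities. In that case we can extract a data set of the original form and run the procedure; otherwise we select nothing. This costs one more factor $1-\eta$ in the reduction, which our choice of $\eta$ allows. It therefore suffices to bound $\chi^2$ under Poisson sampling.

\emph{The second moment.} Let $\omega(i)$ be the posterior probability that one of the $m_1$ cells is light, given that it contains $i$ units. The likelihood ratio for candidate $j$ is
\[
\cL_j=\prod_z\bigl\{1+\omega(i_z)(Q_{z,j}-1)\bigr\},
\]
where $i_z$ is the count in cell $z$ and $Q_{z,j}$ is the ratio in Lemma~\ref{lem:match}. Under the null, condition on the cells of the units, on which units are labeled, and on the observed responses. The $Q_{z,j}$ are then independent with mean one. Hence $\E_0\cL_j\cL_{j'}=1$ for $j\ne j'$, and
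\[
\chi^2=(\E_0\cL_j^2-1)/p'.
\]
Comparing the two Poisson laws gives
\[
\PP(i_z=i)\,\omega(i)^2\le\frac{(\lambda^i/i!)^2}{\kappa\,\exp(-1)/i!}\le\frac{3\lambda^{2i}}{\kappa\,i!}.
\]
Among $i$ units, at least two are labeled with probability at most $i^2(n/N)^2$. The cells are independent, so Lemma~\ref{lem:match} yields
\[
\log\E_0\cL_j^2\le\frac{12m}{\kappa}\Bigl(\frac nN\Bigr)^2\sum_{i\ge4}\frac{i^2\,3^i\lambda^{2i}}{i!}
\le C_\eta\frac{m^2}{M}\Bigl(\frac nN\Bigr)^2\tau^8=C_\eta\frac{(n\delta\tau^3)^2}{M},
\]
where we used $m\tau=N\delta$. Under (b), the right side is at most $2C_\eta c^2\log p'$. By \eqref{eq:dagger}, $\chi^2\le2C_\eta c^2\le\eta^2$ for small $c$.
\end{proof}

The duplicated covariates are only a convenience. If $p\ge2bk$ for an integer $b\ge2$, use $b$ copies of each of $H_1,\dots,H_{k-1}$. Let $Y$ depend on one uniformly chosen copy of each and, under the null, on one uniformly chosen candidate. These choices do not affect the law of the data, and each variable is chosen with probability at most $1/b$. Now mix $F_X$ with an arbitrarily small multiple of the uniform distribution. The variables not chosen remain null, so in the limit the null mixture has $\PP(\Sh\ne\emptyset)\le qb/(b-1)$. Part (b) therefore holds among strictly positive $F_X$, with $qb/(b-1)$ in place of $q$.

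\section{General covariates with a known distribution}\label{sec:cont}

Now let $X\in\mathbb R^p$ have any known distribution. In this section the family $\cS$ that defines $\mathcal H_0$ and $\delta_j$ may be either the sets of size $k$ or the sets of size $p-1$. The second choice gives exactly the nulls of \citet{CFJL}, with $\delta_j=\E\Var\{f(X)|X_{-j}\}$. In both cases $|\cS|\le e^L$.

Divide the range of each covariate into $d$ bins. For a set $T$ of size $k$, let $A$ record the bins of $X_T$. Take training and test samples of $n_1=\lfloor n/2\rfloor$ labeled units each, and put $t=\min(1,\sqrt{L/m})$. On $R=\{a:n_1\PP(A=a)\ge t\}$ define
\[
\hat f(a)=\frac1{n_1\PP(A=a)}\sum_{u\text{ training}:\,A_u=a}Y_u ,
\]
and set $\hat f=0$ elsewhere. Let $P_{S,T}$ be the upper-tail p-value of $\sum_{u\text{ test}}Y_u\hat f(A_u)$ when each test vector $X_u$ is redrawn from its conditional distribution given $X_{u,S}$. Select as in Step 4, with $T$ ranging over the sets of size $k$.

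\begin{theorem}\label{thm:cont}
This procedure satisfies $\PP(\Sh\cap\mathcal H_0\ne\emptyset)\le q$ for every $F_X$ and $F_{Y|X}$. Suppose that $\E\Var\{f(X)|A\}\le\delta/8$ for some $T$ of size $k$, and that $n\delta\ge C(L+\sqrt{Lm})$ for a large enough $C=C(q,\epsilon)$. Then $\PP(\cD_\delta\subset\Sh)\ge1-\epsilon$.
\end{theorem}

\begin{proof}
If $S$ is a blanket, then $P_{S,T}$ is a valid conditional randomization p-value \citep{CFJL}. Error control follows as in Theorem~\ref{thm:valid}.

For power, fix $T$ as in the statement and $S$ with $\Delta=\Delta(S)\ge\delta$. Norms and inner products are those of $L^2(F_X)$. Put
\[
\bar f=\E(f|A)\one(A\in R),\qquad\xi=\hat f-\bar f,\qquad r=f-\E(f|X_S),\qquad\theta=t/60 .
\]
We have $\|f-\bar f\|^2\le\delta/8+mt/n_1\le\Delta/4$. Let $A'$ be the redrawn value of $A$. Then
\[
\langle r,\bar f\rangle\ge\Delta/2,\qquad\E\{\bar f(A)-\bar f(A')\}^2=2\|\bar f-\E(\bar f|X_S)\|^2\le9\Delta/2 .
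\]
Chernoff's bound and the convexity inequality \eqref{eq:convex} show that the conditional mean $\bar P$ of $P_{S,T}$ given the training units satisfies
\begin{align*}
\log\bar P&\le n_1\bigl[-\theta\langle r,\hat f\rangle+\E_{A,A'}\,\phi\{\theta|\hat f(A)-\hat f(A')|\}\bigr]\\
&\le-\theta n_1\Delta/2+14\theta^2n_1\Delta-\theta n_1\langle r,\xi\rangle+V,
\end{align*}
where $V=n_1\sum_{a\in R}\PP(A=a)\,\phi(3\theta|\xi(a)|)$ does not depend on $S$.

Inequalities \eqref{eq:xi} and \eqref{eq:phi} now hold unconditionally, with $n_1\PP(A=a)$ in place of $\rho K_a$. So $\E V\le36\theta^2m\le L$. Next, $n_1\langle r,\xi\rangle$ is the centered sum over training units of $Y\,\E(r|A)\one(A\in R)$. This variable is bounded by one and has second moment at most $\Delta$. By \eqref{eq:mgf}, $\E\exp(-\theta n_1\langle r,\xi\rangle)\le\exp(\theta^2n_1\Delta)$. Hence
\[
\E\bigl(P_{S,T}\,e^{-V}\bigr)\le\exp(-\theta n_1\delta/4)\le\exp(-CL/720).
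\]
We conclude by Markov's inequality and a union bound, as in the proof of Theorem~\ref{thm:power}.
\end{proof}

For discrete covariates, let the bins be the values. The covariates in the proof of Theorem~\ref{thm:lower}(a) are independent, so that proof applies to both choices of $\cS$. Thus $(L+\sqrt{Lm})/\delta$ is also the minimax sample size for the problem as originally posed, where validity must hold with no sparsity assumption. For continuous covariates we obtain the following.

\begin{corollary}\label{cor:holder}
Let $X\in[0,1]^p$ have a known distribution. Consider the responses for which $f$ depends on $k$ coordinates and $|f(x)-f(x')|\le\|x-x'\|_\infty^s$, where $0<s\le1$. Put
\[
\delta_n^*=\frac Ln+\Bigl(\frac{\sqrt L}{n}\Bigr)^{4s/(4s+k)} .
\]
There are constants $c,C>0$, depending only on $q,\epsilon,k,s$, with the following properties. If $\delta\ge C\delta_n^*$, a suitable binning gives $\PP(\cD_\delta\subset\Sh)\ge1-\epsilon$ for every $F_X$ and every such response. If $\delta\le c\min(1,\delta_n^*)$ and $F_X$ is uniform, every procedure with $\mathrm{FDR}\le q$ has power at most $q+\epsilon$ for some such response with $\cD_\delta\ne\emptyset$.
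\end{corollary}

\begin{proof}
For the first claim, apply Theorem~\ref{thm:cont} with $d=\lceil(8/\delta)^{1/(2s)}\rceil$ equal bins.

For the second, take $a=(2^k\delta)^{1/2}$ and $d=\lfloor(2\pi ka)^{-1/s}\rfloor$ equal bins, so that $m\asymp\delta^{-k/(2s)}$. Choose $T$ uniformly. Let $h$ be $\prod_{j\in T}\sin(2\pi dx_j)$ times an independent random sign in each of the $m$ cells. Then $h$ is $2\pi dk$-Lipschitz and bounded by one, so $f=1/2+ah$ obeys the H\"older condition. Also $\cD_\delta=T$. Distinct sets $T$ give orthogonal functions. For equal sets, $a^2\langle h,h'\rangle$ is $\delta$ times an average of $m$ random signs. By \eqref{eq:second},
\[
\chi^2\le e^{-L}\bigl[\exp\{\min(4n\delta,\,8n^2\delta^2/m)\}-1\bigr].
\]
For small $c$ the minimum is at most $\eta^2L$, and \eqref{eq:dagger} gives $\chi^2\le\eta^2$.
\end{proof}

The minimax mean squared error for estimating such a function, with its coordinates known, is of order $n^{-2s/(2s+k)}$. Selection has the exponent that estimation would have in dimension $k/2$, and this requires no density, independence or eigenvalue condition on the covariates.

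\section{Discussion}\label{sec:disc}

Both premises of model-X inference hold in a quantitative form. With $F_X$ known, the number of labels needed for selection grows as the square root of the number needed for estimation. About $m/\delta$ unlabeled observations deliver the same benefit. That number depends on the size of the blanket and not on $p$, so it can be far too small to learn $F_X$. Moreover, our upper bounds control the familywise error rate while our lower bounds assume only FDR control. For an arbitrary response, the two criteria have the same worst-case cost, to within the accuracy of \eqref{eq:boundary}.

\paragraph{Open questions}
\begin{itemize}
\item \emph{Is the factor $\sqrt k$ real?} When $N\ll m/\delta$, our procedure pays for a search over all $k$-subsets, while the lower bound hides a single variable. We do not know which bound is sharp.
\item \emph{When can the search be avoided?} The hard instances of Theorem~\ref{thm:lower}(a) include sparse parities with noise, for which no algorithm with running time $p^{o(k)}$ is known. A fast procedure presumably needs some restriction on the response. Theorem~\ref{thm:valid} remains true if $\hat f$ is replaced by any predictor fitted to the training units.
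\item \emph{What is unlabeled data worth for continuous covariates?} By \citet{SP}, validity itself then requires assumptions. The analogue of \eqref{eq:boundary} under smoothness is not known to us.
\end{itemize}

\appendix

\section{Packing chains}\label{app:chains}

We prove Lemma~\ref{lem:chains}. Let $N'=\lfloor N/4\rfloor\ge N/8$, and write $p_A,p_B$ for the two marginal mass functions. For a pair of units define
\[
\psi_A(u,v)=\frac{\one(A_u=A_v)}{1+N'p_A(A_u)},\qquad\psi_B(u,v)=\frac{\one(B_u=B_v)}{1+N'p_B(B_u)} .
\]
These kernels are symmetric and at most one. For a fixed unit $u$, the sum of either kernel over at most $N'$ independent units $v$ has mean at most one.

\paragraph{The mean.} Given the data, mark each chain independently with probability
\[
\tfrac1{28}\,\psi_A(u_1,u_2)\,\psi_B(u_2,u_3)\,\psi_A(u_3,u_4).
\]
Keep the marked chains that share no unit with another marked chain. The kept chains are disjoint.

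Fix a quadruple of indices. Condition on its four units and on the event that it is a marked chain. Any other chain that meets it agrees with it in exactly the positions of some nonempty proper subset $F\subset\{1,2,3,4\}$, and there are 14 such subsets. For each $F$, the expected number of marked chains of this type is at most $1/28$. To see this, pick $i_0\in F$. For each position outside $F$, retain the kernel that links it to its neighbor in the direction of $i_0$, and bound the other kernels by one. Now sum over and integrate out the positions outside $F$, starting with those farthest from $i_0$. Each contributes a factor of at most one.

A marked chain is thus kept with conditional probability at least $1/2$. Let $A,A'$ be conditionally i.i.d.\ given $B$, and put $\gamma(x)=N'x/(1+N'x)$. Summing over quadruples gives
\[
\E W\ge\frac{N'}{112}\,\E\Bigl[\{f(A)-f(A')\}^2\,\gamma(p_A(A))\,\gamma(p_B(B))\,\gamma(p_A(A'))\,\one(A,A'\in R_0)\Bigr].
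\]
We have $\E\{f(A)-f(A')\}^2\ge2\delta$, and the square is at most one. Discard the event that $A$ or $A'$ lies outside $R_0$, which has probability at most $\delta/4$. Discard also the event that one of $p_A(A)$, $p_B(B)$, $p_A(A')$ is below $\delta/(4m)$, which has probability at most $3\delta/4$. What remains of the mean square is at least $\delta$. On the remaining event, each factor $\gamma$ is at least $\tau/33$. Hence $\E W\ge c_2N\delta\tau^3$ for a universal $c_2>0$.

\paragraph{The lower tail.} We use the following inequality of \citet{MR}. Let $W\ge0$ be a function of independent variables, and for each $u$ let $W_u$ be a function of all of them except the $u$th. If $0\le W-W_u\le1$ and $\sum_u(W-W_u)\le aW$, then for $x>0$,
\[
\PP(W\le\E W-x)\le\exp\Bigl\{-\frac{x^2}{2(a\,\E W+x/3)}\Bigr\}.
\]
Let $W_u$ be the largest total weight when unit $u$ is deleted, and fix an optimal family for $W$. Then $W-W_u$ lies between zero and the weight of the chain of that family containing $u$, and is zero if there is none. So the conditions hold with $a=4$, and $\PP(W\le\E W/2)\le\exp(-\E W/34)$. The lemma follows with $c_1=c_2/34$.\qed

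\section{The overlap of two random sets}\label{app:overlap}

Let $J=|T\cap T'|$ for independent uniform sets of size $k$. We show that $\E\exp(Ld^{J-k}/10)$ is bounded by a universal constant when $L\le m$ and $p\ge3k$. Recall that $L\le k\log(ep/k)$.

Suppose that $p\ge k^3$. By convexity, $d^{J-k}\le1/m+J/k$, so $Ld^{J-k}\le1+J\log(ep)$. The moment generating function of a hypergeometric variable is at most that of the corresponding binomial \citep{Hoe}. Hence
\[
\E\exp(Ld^{J-k}/10)\le e^{1/10}\exp\bigl\{k^2(ep)^{1/10}/p\bigr\}\le e^{3}.
\]

Suppose instead that $p<k^3$. On the event $J\le0.9k$ we have $Ld^{J-k}\le3k(\log k)2^{-k/10}$, which is bounded. A union bound over the subsets of $T$ gives $\PP(J>0.9k)\le2^k(k/p)^{0.9k}$. The contribution of this event to the expectation is therefore at most
\[
2^k(k/p)^{0.9k}(ep/k)^{k/10}\le\bigl(2e^{0.1}3^{-0.8}\bigr)^k\le1 .
\]

\end{document}
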